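# A SHORT PROOF OF THE CONVERGENCE RATE IN MULTIDIMENSIONAL EDGE ESTIMATION

Claude

*Autonomous unpublished manuscript*

A regression function with two values is observed with noise on a regular grid of $n$ pixels, which are grouped into $m$ cubes. Müller and Song (1994) estimated the region on which it takes the first value by maximizing a weighted difference of means. For jump size $\gamma_n^{-1}$ they obtained the almost sure rate $(m\gamma_n^2\log n/n)^{1/2}$. We give a short, self-contained proof in their setting: the candidate regions are unions of cubes, satisfy volume and overlap conditions and include the true region; the errors are i.i.d. and centered, with a finite moment of order greater than four; and the number of pixels per cube grows fast enough. The main step is to split one sum of squares in two orders. It also gives a stronger conclusion: whenever the rate tends to zero, the estimate almost surely equals the true region for all large $n$.

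*AMS Subject Classification:* Primary 62G05; Secondary 62G20, 60F15.

*Key words and phrases:* Analysis of variance, change-point, exact recovery, image analysis, rate of convergence, symmetric difference.

**1. Introduction.** This article gives an elementary proof of the theorem of Müller and Song (1994) on the almost sure convergence of an edge estimate built from cubes of pixels. The idea is to cut the domain twice, once along a candidate edge and once along the true edge. The total reduction in the residual sum of squares does not depend on which cut comes first. If the cube means are accurate, cutting along the true edge after a wrong one gains more than cutting along a wrong edge after the true one. The true edge must therefore be the better first cut.

Background on boundary estimation can be found in Carlstein and Krishnamoorthy (1992), Korostelev and Tsybakov (1993), and Mammen and Tsybakov (1995). The only earlier proof of the theorem known to us is the original one (we have not been able to consult the related article by Müller and Song (1996)). That proof expands the criterion into signal and noise, and bounds the loss of signal by means of a polynomial identity in the volumes of four sets. For the noise it refers to truncation arguments in Müller and Stadtmüller (1987). We keep its idea of measuring the noise by the largest error average over a cube. The expansion, the polynomial identity and the imported estimates are no longer needed. The only outside tools are Markov's inequality and the Borel–Cantelli lemma.

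The ingredients have precedents. The formula for the gain from a split is the classical one behind the clustering method of Ward (1963). It is applied to change-points by Wang, Yu and Rinaldo (2020), and the four intersections of an estimated and a true partition appear in Yu, Madrid Padilla and Rinaldo (2021). The product used to bound the noise is a variant of a device of Catoni (2012, Proposition 2.1). Exact recovery is known in other models. Lyzinski et al. (2014) derive it for least squares clustering from uniformly small errors, by first locating the cluster centers. Tiepner and Trottner (2024) obtain it, with probability tending to one, for a grid-anchored change domain in a stochastic heat equation with polynomially many candidates.

The model is as follows. The domain $[0,1]^d$, $d\ge1$, is partitioned by a regular grid into $n$ pixels of volume $1/n$, with centers $x_{i,n}$. One observes

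$$y_{i,n}=g(x_{i,n})+\epsilon_{i,n},\qquad g=c_11_{B_n}+c_21_{B_n^c}. \tag{1}$$

The unknown "plateau set" $B_n$, whose boundary is the edge, and the jump size $\Delta=c_2-c_1$ may both vary with $n$.

Section 2 states the assumptions and the Theorem. An example in Section 3 concerns a hypothesis which is implicit in the original statement. The proof is in Section 4.

**2. Convergence and Exact Recovery of the Edge Estimate.** Group the pixels into $m=m(n)\le n$ disjoint cubes of $n/m$ pixels each, and call a set *anchored* if it is a union of these cubes. Let $\lambda$ be Lebesgue measure, and let $\bar y(U)$ be the average of the $y_{i,n}$ with $x_{i,n}\in U$. Given a class $\mathcal A_n$ of candidate sets, the estimate $\hat B_n$ is any maximizer over $\mathcal A_n$ of $|T_n(A)|$, where

$$T_n(A)=[\lambda(A)\lambda(A^c)]^{1/2}\,[\bar y(A^c)-\bar y(A)]. \tag{2}$$

The assumptions are those of Müller and Song (1994), with a fixed $\eta\in(0,1/2)$.

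(A1) $B_n$ is anchored and $\eta<\lambda(B_n)<1-\eta$.

(A2) Every $A\in\mathcal A_n$ is anchored, with $\eta<\lambda(A)<1-\eta$, $\lambda(A\cap B_n)\ge\eta$ and $\lambda(A^c\cap B_n^c)\ge\eta$.

(A3) For each $n$, the $\epsilon_{i,n}$ are independent copies of a fixed variable $\epsilon$ with $\mathrm E\epsilon=0$, $\mathrm E\epsilon^2=\sigma^2$ and $\mathrm E|\epsilon|^s<\infty$ for some $s>4$.

(A4) $\Delta=\gamma_n^{-1}$ for a sequence of nonzero numbers $\gamma_n$.

(A5) $\liminf_{n\to\infty}n^{-2/r}[(n/m)\log n]^{1/2}>0$ for some $r\in(4,s)$.

In the original, the bracket in (A5) is printed as $n/m\log n$. Reading this as $n/(m\log n)$ gives a stronger assumption, so both readings are covered. The further requirement made there, $n/(m\log n)\to\infty$, follows from (A5). The original proof also uses $B_n\in\mathcal A_n$ in its last step, where the maximizer is compared with $B_n$. We state this hypothesis explicitly.

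THEOREM. *Assume* (A1)–(A5) *and $B_n\in\mathcal A_n$, and put $K=4(\sigma^2+3)/\sqrt\eta$. Almost surely, for all large $n$,*

$$\lambda(\hat B_n\triangle B_n)\;\le\;1_{\{\hat B_n\ne B_n\}}\;\le\;K\left(\frac{m\gamma_n^2\log n}{n}\right)^{1/2}. \tag{3}$$

Here $\triangle$ denotes the symmetric difference. The inequality between the outer terms is the theorem of Müller and Song, with an explicit constant. The middle term gives more. Under their consistency condition $m\gamma_n^2\log n/n\to0$, it shows that almost surely $\hat B_n=B_n$ for all large $n$. Like the original theorem, (3) concerns the global maximizer of $|T_n|$, and makes no claim about the cube splitting algorithm proposed for finding it.

**3. A One-Dimensional Example.** The hypothesis $B_n\in\mathcal A_n$ cannot simply be omitted. Take $d=1$, $m=4$, $n$ a multiple of $4$, $\Delta=1$ and standard normal errors. Let $B_n=[0,1/2)$, and let $[0,3/4)$ be the only candidate. Then (A1)–(A5) hold with $\eta=1/5$, $r=5$ and $s=6$, but $\lambda(\hat B_n\triangle B_n)=1/4$ for all $n$. The Remark at the end of Section 4 shows exactly how far the hypothesis can be relaxed.

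**4. Proof of the Theorem.** We drop the index $n$ where convenient and write $AB$ for $A\cap B$. Define $\bar\epsilon(U)$ in the same way as $\bar y(U)$, with averages over the empty set taken to be zero. Put

$$\delta=\max_C|\bar\epsilon(C)|,\qquad \alpha=\left(\frac{m\log n}{n}\right)^{1/2},$$

where $C$ runs over the $m$ cubes. Averaging over cubes gives $|\bar\epsilon(U)|\le\delta$ for every anchored set $U$.

LEMMA 4.1. *Assume* (A1) *and* (A2). *If a candidate $A\ne B$ satisfies $|T_n(A)|\ge|T_n(B)|$, then $|\Delta|\le4\delta/\sqrt\eta$.*

PROOF. Let $S(U)=\lambda(U)\bar y(U)^2$. For disjoint anchored sets $U\neq\emptyset$ and $V$, the gain from splitting $U\cup V$ into $U$ and $V$ is

$$G(U,V):=S(U)+S(V)-S(U\cup V)=\frac{\lambda(U)\lambda(V)}{\lambda(U\cup V)}\,[\bar y(U)-\bar y(V)]^2, \tag{4}$$

because $pu^2+qv^2-(pu+qv)^2/(p+q)=pq(u-v)^2/(p+q)$. In particular, $T_n(A)^2=G(A,A^c)$. Splitting along $A$ and then $B$, or along $B$ and then $A$, gives

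$$\begin{aligned}&T_n(A)^2+G(AB,AB^c)+G(A^cB^c,A^cB)\\ &\qquad=T_n(B)^2+G(AB,A^cB)+G(A^cB^c,AB^c),\end{aligned} \tag{5}$$

since both sides equal $S(AB)+S(AB^c)+S(A^cB)+S(A^cB^c)-S([0,1]^d)$.

Each of the four terms $G(U,V)$ in (5) has $\lambda(U)\ge\eta$ by (A2), so its weight in (4) lies between $\eta\lambda(V)$ and $\lambda(V)$. On each side, the two sets $V$ partition $A\triangle B$, and an empty $V$ contributes zero. On the left, $U$ and $V$ lie on opposite sides of the true edge, so their means differ by at least $|\Delta|-2\delta$. On the right they lie on the same side, so their means differ by at most $2\delta$. Hence, with $t_+=\max(t,0)$,

$$T_n(B)^2-T_n(A)^2\;\ge\;\lambda(A\triangle B)\left[\eta(|\Delta|-2\delta)_+^2-4\delta^2\right]. \tag{6}$$

By hypothesis the left side is at most zero, and $\lambda(A\triangle B)\ge1/m>0$. So the bracket is at most zero, which gives $|\Delta|\le2\delta+2\delta/\sqrt\eta\le4\delta/\sqrt\eta$. ∎

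LEMMA 4.2. *Under* (A3) *and* (A5), *almost surely $\delta\le(\sigma^2+3)\alpha$ for all large $n$.*

PROOF. For each cube $C$ and each sign, the product

$$M_C^\pm=\prod_{x_i\in C}\left(1\pm\alpha\epsilon_i+\alpha^2\epsilon_i^2\right)$$

is positive and has mean $(1+\alpha^2\sigma^2)^{n/m}\le n^{\sigma^2}$. By Markov's inequality and a union bound,

$$P\Big(\max_{C,\pm}M_C^\pm>n^{\sigma^2+3}\Big)+P\Big(\max_i|\alpha\epsilon_i|>1\Big)\;\le\;2mn^{-3}+n\alpha^s\,\mathrm E|\epsilon|^s.$$

The right side is summable in $n$, since $m\le n$, $\alpha=O(n^{-2/r}\log n)$ by (A5), and $s>r$. By the Borel–Cantelli lemma, almost surely neither event occurs for large $n$. As $e^t\le1+t+t^2$ for $|t|\le1$, every cube then satisfies

$$\exp\{\pm(n/m)\,\alpha\,\bar\epsilon(C)\}\;\le\;M_C^\pm\;\le\;n^{\sigma^2+3}.$$

Take logarithms and use $\log n=(n/m)\alpha^2$. ∎

The Theorem now follows. Since $B_n\in\mathcal A_n$, we have $|T_n(\hat B_n)|\ge|T_n(B_n)|$. So almost surely, for every large $n$ with $\hat B_n\ne B_n$, (A4) and the two lemmas give

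$$1=|\gamma_n\Delta|\le4|\gamma_n|\delta/\sqrt\eta\le K|\gamma_n|\alpha.$$

This is the second inequality in (3). The first holds because the domain has volume one. ∎

REMARK. Assume only (A1)–(A5), and let $h_n=\min_{A\in\mathcal A_n}\lambda(A\triangle B_n)$. Inequality (6) holds for every candidate. Dropping the two nonnegative gains on the right of (5) also gives

$$T_n(B)^2-T_n(A)^2\le\lambda(A\triangle B)(|\Delta|+2\delta)^2.$$

If $8\delta\le\sqrt\eta|\Delta|$, this difference therefore lies between $\eta\Delta^2\lambda(A\triangle B)/2$ and $2\Delta^2\lambda(A\triangle B)$. Since $\hat B_n$ minimizes it, $\lambda(\hat B_n\triangle B_n)\le4h_n/\eta$. Otherwise $\lambda(\hat B_n\triangle B_n)\le1<8|\gamma_n|\delta/\sqrt\eta$. By Lemma 4.2, almost surely for all large $n$,

$$h_n\le\lambda(\hat B_n\triangle B_n)\le4h_n/\eta+2K|\gamma_n|\alpha.$$

Thus $\lambda(\hat B_n\triangle B_n)=O(|\gamma_n|\alpha)$ almost surely if and only if $h_n=O(|\gamma_n|\alpha)$.
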